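# Searching via Covers: A Short Proof of the Deterministic Approximation Bound for Group Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Chekuri, Goel and Guha proved that the group Steiner tree problem on an undirected graph with $n$ vertices, nonnegative edge costs and $k$ groups has a deterministic polynomial time $O(\log^2 n\log k\log\log n)$ approximation. Their proof solves a linear program, moves the solution to a tree, and derandomizes a rounding procedure there. Recent algorithms achieve better ratios by more elaborate arguments.

We give a short, self-contained proof of their theorem, with the ratio $O(\log^2\min\{n,k\}\cdot\log k)$. It needs no linear program, embedding theorem or probabilistic argument. We run the recursive greedy algorithm on the clusters of a greedy cover of the metric, and a telescoping product shows that the number of calls is polynomial.

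In two independent sections we also give short proofs of their results on metric $k$-median and on preserving a weighted sum of metric distances by one tree, with factors $O(\log k)$ and $O(\log n)$ respectively.

## 1 Introduction

Garg, Konjevod and Ravi [19] obtained the first polylogarithmic approximation for the group Steiner tree problem. Their algorithm is random in two places: it samples a tree by the method of Bartal [3], and it rounds a linear program on that tree. Charikar, Chekuri, Goel and Guha [10, Theorem 3.2] removed both uses of randomness and reached the ratio $O(\log^2 n\log k\log\log n)$. Our aim is to make the proof of this theorem elementary. We prove it in the following stronger form. Logarithms in asymptotic bounds are taken to be at least 1.

**Theorem 1.1** *Given an undirected graph with $n$ vertices and nonnegative rational edge costs, a root $r$, and $k$ groups of vertices, each reachable from $r$, a deterministic polynomial time algorithm finds a tree that contains $r$, meets every group, and costs $O(\log^2\min\{n,k\}\cdot\log k)$ times the minimum.*

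### The General Approach

Doubling an optimal tree gives a short walk through all the groups. The recursive greedy algorithm of Chekuri and Pál [13], a descendant of [9], searches for such a walk by guessing its midpoint and treating the two halves in turn. Its analysis is a short induction. However, it makes $n$ guesses at each of logarithmically many levels, and so takes quasi-polynomial time. We keep the induction and guess less.

1. At each scale $4^i$, cover the metric by clusters of diameter $O(4^i)$, so that every walk of length at most $4^i$ lies inside a cluster.
2. To compete with a walk of length $4^i$, guess only a cluster for each of its four quarters, and recurse greedily inside these clusters.
3. Repeat the search until every group is close to a walk that we have found.

The point is that a vertex $w$ need lie in no more than $|B(w,4^{i+1})|/|B(w,4^i)|$ clusters of scale $4^i$, where $B$ denotes a ball. The product of these ratios over all scales is at most $n$. This makes the search polynomial.

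The ingredients have precedents. Covers of small overlap go back to Awerbuch and Peleg [2], and ours is built by the greedy selection of Vitali's covering lemma. Telescoping ball sizes are central to the work of Fakcharoenphol, Rao and Talwar [17]. Bartal and Mendel [6], and later Bartal [5], applied polynomial size hierarchies of overlapping clusters to group Steiner trees. Our recursion tree resembles their multi-embeddings, although we never have to bound its distortion. Chen and Zhu [14] and Hajiaghayi and Yun [20] are closest in spirit, since both use telescoping ball sizes to limit the descriptions of a recursively divided tour. Our contribution is the observation that, with the cover of Section 2, plain recursive greedy already suffices.

### Applications

For the group Steiner tree problem we know of two kinds of deterministic proof. The first passes through trees. It needs a deterministic embedding [4, 5, 6, 10, 17] and then a separate algorithm for trees. The latter is either LP rounding with a pessimistic estimator [10], or the greedy algorithm of Chekuri, Even and Kortsarz [12], which first reduces the height and the degrees of the tree and has a slightly weaker ratio.

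The second kind works on the graph itself.

- Chen and Zhu [14] obtain $O(\log^{1+\epsilon}n\log k/\log\log n)$ for fixed $\epsilon>0$. They assign prices to splitting vertices, encode tours in an auxiliary acyclic graph, and round a flow in it.
- Hajiaghayi and Yun [20] obtain $O(\log n\log k)$ from a compressed representation of tours and a search that shares recursive calls by exchanging histories.
- Belgi and Nutov [7] obtain $O(\log\min\{n,k\}\log k)$ from a worst-case bound on such exchanges and a credit argument. They also mention an unpublished $O(\log^3k)$ algorithm based on local averaging, which we have not seen.

Thus the ratio in Theorem 1.1 is not new. The gain is in the proof, which replaces all of this machinery by one packing argument and one induction. Our analysis compares with the optimal tree. Unlike the rounding procedure of [10], it gives no bound on the integrality gap of the linear program.

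The paper [10] also gives an $O(\log k\log\log k)$ approximation for metric $k$-median. It further constructs a tree that preserves a weighted sum of distances within $O(\log n\log\log n)$, and applies it to communication spanning trees. For completeness we reprove these results for metrics, without the $\log\log$ factors. These bounds are also known: $k$-median has constant factor approximations [1, 11], and the $O(\log n)$ tree is due to [17].

Section 2 constructs the covers and Section 3 proves Theorem 1.1. These two sections are the whole proof. Sections 4 and 5 treat $k$-median and trees.

## 2 Deterministic construction of covers

Let $c$ be a metric on a set $V$ of $n$ vertices. Zero distances are allowed, except in Section 5. We write $B(v,\rho)=\{w\in V: c(v,w)\le\rho\}$, and $\Delta(X)$ for the diameter of a set $X$. Balls are always taken in the whole of $V$.

**Lemma 2.1** *For any $\rho>0$ we can construct in polynomial time at most $n$ subsets of $V$, called clusters, such that*

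1. *every cluster has diameter at most $6\rho$;*
2. *every nonempty set of diameter at most $\rho$ is contained in a cluster;*
3. *every vertex $w$ lies in at most $|B(w,4\rho)|/|B(w,\rho)|$ clusters.*

**Proof:** Start with $R=V$. While $R$ is nonempty, choose $v\in R$ with $|B(v,\rho)|$ largest, output the cluster $R\cap B(v,3\rho)$, and delete $B(v,2\rho)$ from $R$.

Property 1 is immediate. For property 2, let $\Delta(Y)\le\rho$ and consider the first iteration that deletes a vertex of $Y$. At its start $Y\subseteq R$, and the triangle inequality gives $Y\subseteq B(v,3\rho)$.

For property 3, note that the chosen vertices are more than $2\rho$ apart, so their balls of radius $\rho$ are disjoint. Suppose the cluster of $v$ contains $w$. Then $B(v,\rho)\subseteq B(w,4\rho)$. Also $|B(v,\rho)|\ge|B(w,\rho)|$, because $w$ was in $R$ when $v$ was chosen. Hence there are at most $|B(w,4\rho)|/|B(w,\rho)|$ such vertices $v$. □

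Let $\mathcal C_i$ be the family of clusters for $\rho=4^i$.

**Corollary 2.2** *For $0\le i<h$, at most $n^2$ sequences $(C_i,\dots,C_{h-1})\in\mathcal C_i\times\dots\times\mathcal C_{h-1}$ have nonempty intersection.*

**Proof:** The number of sequences whose clusters all contain a given vertex $w$ is at most
$$\prod_{j=i}^{h-1}\frac{|B(w,4^{j+1})|}{|B(w,4^j)|}=\frac{|B(w,4^h)|}{|B(w,4^i)|}\le n .$$
Now sum over $w$. □

## 3 The group Steiner tree problem

Let $S$ be the set of groups, $OPT$ the optimal cost, and $m=\min\{n,k\}$. We work in the shortest path metric $c$ of the component of $r$. This does not change $OPT$, and a solution in the metric expands to a solution in the graph at no extra cost.

Let $D$ be the largest distance from $r$ to a group. Joining $r$ to a nearest vertex of each group uses at most $m$ distinct edges, so $D\le OPT\le mD$. If $D=0$, this star is optimal. Otherwise we scale the metric so that $D=m$, which gives
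$$m\le OPT\le m^2. \tag{1}$$

A *walk* is a nonempty sequence of vertices, and its *length* is the sum of the distances between consecutive entries. A walk *meets* a group if it contains a vertex of the group. It *serves* the group if it contains a vertex within distance 6 of the group.

### 3.1 Searching for a walk

The procedure SEARCH$(X,i,U)$ takes an integer $i\ge0$, a nonempty set $X\subseteq V$ with $\Delta(X)\le6\cdot4^i$, and a set $U\subseteq S$ of groups. If $i=0$, it returns any one vertex of $X$. Otherwise it sets $U_1=U$ and performs two steps.

**Step 1–CHOOSE:** For $j=1,2,3,4$ in turn, call SEARCH$(X\cap C,\,i-1,\,U_j)$ for every $C\in\mathcal C_{i-1}$ that intersects $X$. Among the walks returned, let $W_j$ be one that serves the most groups of $U_j$. Remove these groups from $U_j$ to obtain $U_{j+1}$.

**Step 2–JOIN:** Return the concatenation $W_1W_2W_3W_4$.

The recursive calls are legal by property 1 of Lemma 2.1. Some cluster intersects $X$ by property 2.

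**Lemma 3.1** *Let $W$ be the walk returned by* SEARCH$(X,i,U)$*, and let $a$ be the number of groups of $U$ that it serves.*

(a) *$W$ lies in $X$, has $4^i$ entries, and has length at most $18i\cdot4^i$.*

(b) *Every walk $P$ in $X$ of length at most $4^i$ meets at most $(i+1)a$ groups of $U$.*

**Proof:** We use induction on $i$. For $i=0$, part (a) is clear. Since $\Delta(X)\le6$, the returned vertex serves every group that intersects $X$, which gives (b). Now let $i\ge1$.

*Part (a)* The concatenation adds three edges inside $X$. So its length is at most $4\cdot18(i-1)4^{i-1}+3\cdot6\cdot4^i=18i\cdot4^i$. The other two claims are immediate.

*Part (b)* Put $a_j=|U_j\setminus U_{j+1}|$, so that $a=a_1+a_2+a_3+a_4$. Label each entry of $P$ by the length of the prefix ending there, and divide $[0,4^i]$ into four equal intervals. This divides the entries into consecutive pieces $P_1,\dots,P_4$, each empty or a walk of length at most $4^{i-1}$.

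By property 2, a nonempty $P_j$ lies in $X\cap C$ for some $C\in\mathcal C_{i-1}$. The call SEARCH$(X\cap C,i-1,U_j)$ was made, and by the choice of $W_j$ its walk served at most $a_j$ groups of $U_j$. By induction, $P_j$ meets at most $i\,a_j$ groups of $U_j$.

A group of $U$ that is met by $P$ but not served by $W$ belongs to every $U_j$ and is met by some $P_j$. Hence $P$ meets at most $a+\sum_j i\,a_j=(i+1)a$ groups of $U$. □

**Lemma 3.2** SEARCH$(X,h,U)$ *makes $O(4^hn^2)$ calls in all.*

**Proof:** A call at level $i<h$ is identified by the index $j$ and the cluster $C$ used at each of the $h-i$ steps leading to it. There are $4^{h-i}$ sequences of indices. The clusters all contain the nonempty vertex set passed to the call, so by Corollary 2.2 there are at most $n^2$ sequences of clusters. Now sum $4^{h-i}n^2$ over $i$. □

### 3.2 Assembling the tree

For $h=0,1,2,\dots$ we run the following trial. Set $U=S$, and repeat $q=(h+1)\lceil\ln 2k\rceil$ times: call SEARCH$(B(r,4^h),h,U)$, and remove from $U$ the groups served by the returned walk. We stop after the first trial that empties $U$, and keep the $q$ walks of that trial.

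Join $r$ to the first vertex of each walk. From each group choose a vertex within distance 6 of one of the walks, and join each distinct chosen vertex to the nearest vertex on the walks. The resulting graph is connected, contains $r$ and meets every group. We output a spanning tree of it.

**Proof of Theorem 1.1:** Let $h^*$ be the least integer with $4^{h^*}\ge2\,OPT$. By (1),
$$4^{h^*}<8\,OPT\le8m^2 .$$
An Euler tour of the doubled optimal tree has length at most $4^{h^*}$, lies in $B(r,4^{h^*})$, and meets every group. By Lemma 3.1(b), each search in trial $h^*$ therefore removes at least a $1/(h^*+1)$ fraction of $U$. At the end of that trial $|U|\le ke^{-\ln2k}<1$.

So the algorithm stops at some $h\le h^*=O(\log m)$. By Lemma 3.2, each search makes $O(m^2n^2)$ calls, and each call returns a walk with $O(m^2)$ entries. The running time is thus polynomial.

By Lemma 3.1(a), each walk together with its edge to $r$ costs at most $(18h+1)4^h$. At most $m$ distinct vertices are chosen from the groups, and attaching them costs at most $6m\le6\,OPT$. The total cost is at most
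$$(h+1)\lceil\ln2k\rceil\,(18h+1)\cdot8\,OPT+6\,OPT=O(\log^2m\,\log k)\cdot OPT .\qquad\square$$

## 4 The $k$-median problem

Given a metric $c$ on $V$ and $1\le k\le n$, we seek a set $C$ of $k$ centers minimizing $\mathsf{cost}(C)=\sum_{u\in V}c(u,C)$. Let $C^*$ be an optimal set and $OPT$ its cost, and write $H_s=1+\frac12+\dots+\frac1s$. A *greedy insertion* adds a vertex (possibly one already present), and a *greedy deletion* removes one, in each case so as to minimize the resulting cost. The algorithm is as follows.

1. Start with $C=V$ and delete greedily until $|C|=k$.
2. Repeat $\lceil\log_2n\rceil$ times: make $k$ greedy insertions, then delete greedily until $|C|=k$.

Both estimates that we need are known. Part (a) below is the greedy bound of Nemhauser, Wolsey and Fisher [22]. Part (b) is due to Chrobak, Kenyon and Young [15], whose algorithm is used in truncated form in [16]. Insertions and deletions also alternate in a $k$-means heuristic of Fritzke [18].

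**Lemma 4.1** *Let $C\subseteq V$ be nonempty.*

(a) *A greedy insertion lowers the cost by at least $(\mathsf{cost}(C)-OPT)/k$.*

(b) *If $|C|=k+s$ with $s\ge1$, a greedy deletion raises the cost by at most $2\,OPT/s$.*

**Proof:** Let $u^*$ be a vertex of $C^*$ nearest to $u$.

*Part (a)* Inserting $u^*$ saves $u$ at least $c(u,C)-c(u,u^*)$, and no insertion harms $u$. So the savings from the $k$ possible insertions of a vertex of $C^*$ add up to at least $\mathsf{cost}(C)-OPT$.

*Part (b)* For each vertex of $C^*$ mark a nearest center of $C$. Every $u$ has a marked center within distance
$$c(u,u^*)+c(u^*,C)\le2c(u,u^*)+c(u,C).$$
Assign each vertex to one nearest center of $C$. Deleting an unmarked center affects only the vertices $u$ assigned to it, each by at most $2c(u,u^*)$. There are at least $s$ unmarked centers, and the increases caused by deleting them individually add up to at most $2\,OPT$. □

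**Theorem 4.2** *The algorithm is a deterministic polynomial time $(4H_k+3)$-approximation for metric $k$-median.*

**Proof:** Consider the excess $E=\mathsf{cost}(C)-OPT$, which is nonnegative when $|C|=k$. Since $\mathsf{cost}(V)=0$, part (b) gives $E\le2H_n\,OPT\le2n\,OPT$ after Step 1. In a round of Step 2, the insertions bring the excess to at most $(1-1/k)^kE\le E/2$. The deletions then add at most $2H_k\,OPT$. After $\lceil\log_2n\rceil$ rounds, $E\le2\,OPT+4H_k\,OPT$. □

## 5 Tree metrics and communication spanning trees

In this section distinct vertices have positive distance, and every pair has a weight $x(u,v)=x(v,u)\ge0$. Following Bartal [3], a rooted tree is a *$\kappa$-HST* if the edges from a node to its children have equal length, and lengths fall by a factor of at least $\kappa$ at each step away from the root.

We cut out balls of a common radius, as in [8, 17]. The deterministic constructions of [10, 17] select their balls by region growing. We select them by double counting. Define
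$$a_\rho(u)=\sum_{v\in V}x(u,v)\,\frac{|B(u,\rho)\setminus B(v,\rho)|}{|B(u,\rho)|},\qquad a_\rho(X)=\sum_{u\in X}a_\rho(u).$$

**Lemma 5.1** *For $\rho>0$, any $X\subseteq V$ can be partitioned in polynomial time into parts of diameter at most $2\rho$, so that the separated pairs have total weight at most $a_\rho(X)$.*

**Proof:** Let $R\ne\emptyset$ be the set of vertices of $X$ not yet assigned to a part. For $z\in V$ put $Q_z=R\cap B(z,\rho)$, and let $\mathsf{cut}(z)$ be the weight of the pairs between $Q_z$ and $R\setminus Q_z$. Then
$$\sum_{z\in V}\mathsf{cut}(z)=\sum_{u\in R}\sum_{v\in R}x(u,v)\,|B(u,\rho)\setminus B(v,\rho)|\le\sum_{u\in R}a_\rho(u)\,|B(u,\rho)|=\sum_{z\in V}a_\rho(Q_z).$$
Empty sets $Q_z$ contribute zero to both sides. So some nonempty $Q_z$ has $\mathsf{cut}(z)\le a_\rho(Q_z)$. Make it a part and repeat. Adding these inequalities over the parts gives the bound. □

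The next lemma is the harmonic sum estimate of [17].

**Lemma 5.2** *For every vertex $u$, $\int_0^\infty a_\rho(u)\,d\rho\le H_n\sum_v x(u,v)\,c(u,v)$.*

**Proof:** List the vertices $z_1,\dots,z_n$ by distance from $u$, and fix $v$. We have $z_j\in B(u,\rho)\setminus B(v,\rho)$ exactly when $c(u,z_j)\le\rho<c(v,z_j)$. This interval has length at most $c(u,v)$, and on it $|B(u,\rho)|\ge j$. So $z_j$ contributes at most $x(u,v)c(u,v)/j$ to the integral of the term for $v$. □

**Theorem 5.3** *For any $\kappa>1$ we can construct deterministically, in polynomial time, a $\kappa$-HST $T$ with leaf set $V$ such that*

1. *$d_T(u,v)\ge c(u,v)$ for all $u,v\in V$;*
2. *a node with leaf set $X$ is joined to its children by edges of length $\Delta(X)/2$;*
3. *that node is within distance $\frac{\kappa}{2(\kappa-1)}\Delta(X)$ of every leaf in $X$;*
4. *$\sum_{\{u,v\}}x(u,v)\,d_T(u,v)\le16\max\{\kappa,2\}\,H_n\sum_{\{u,v\}}x(u,v)\,c(u,v)$.*

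**Proof:** The tree for $\kappa=2$ also works for smaller $\kappa$, so assume $\kappa\ge2$. Begin with $X=V$. A singleton is a leaf. For any other $X$, put $\Delta=\Delta(X)$ and choose
$$\rho\in I_X=\Big[\frac{\Delta}{4\kappa},\frac{\Delta}{2\kappa}\Big)$$
to minimize $a_\rho(X)$. Only the left endpoint and the pairwise distances in $I_X$ need be tried. Partition $X$ by Lemma 5.1, build trees for the parts, and join their roots to a new root by edges of length $\Delta/2$.

The parts have diameter at most $\Delta/\kappa$. So every internal node has at least two children, and the construction takes polynomial time. The result is a $\kappa$-HST, and property 3 follows by summing a geometric series. A pair separated at $X$ has tree distance between $\Delta$ and $2\Delta$, which gives property 1.

Since $I_X$ has length $\Delta/(4\kappa)$, the pairs separated at $X$ contribute at most
$$2\Delta\min_{\rho\in I_X}a_\rho(X)\le8\kappa\sum_{u\in X}\int_{I_X}a_\rho(u)\,d\rho$$
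to the left side of property 4. For fixed $u$, the intervals $I_X$ with $u\in X$ are disjoint, because diameters at least halve at each level. Sum over $X$ and apply Lemma 5.2. Each pair is counted once from each end, which gives the factor $16\kappa H_n$. □

**Remark 1** *This implies Theorem 2.3 of [10] for the complete graph of a metric, the setting of all three applications there. Diameters are measured in $c$. If $c$ comes from a sparse graph, our parts need not induce connected subgraphs of it.*

The minimum communication cost spanning tree problem on a metric asks for a tree $T'$ on $V$, with edge lengths $c$, that minimizes $\sum_{\{u,v\}} x(u,v)\,d_{T'}(u,v)$.

**Corollary 5.4** *On metrics, this problem has a deterministic polynomial time $O(\log n)$ approximation.*

**Proof:** Take $T$ with $\kappa=2$. Let each leaf represent itself, and let each internal node inherit the representative of one child. Join this vertex to the representatives of the other children. These edges form a spanning tree $T'$ of $V$.

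In $T'$, every vertex of a node's leaf set $X$ is within $\Delta(X)(1+\frac12+\frac14+\cdots)=2\Delta(X)$ of that node's representative. Hence a pair separated at $X$ has $d_{T'}(u,v)\le4\Delta(X)\le4d_T(u,v)$. Every spanning tree costs at least $\sum_{\{u,v\}}x(u,v)c(u,v)$, so property 4 completes the proof. □

## 6 Conclusions

On undirected graphs, recursive greedy runs in polynomial time once it guesses clusters of a suitable cover instead of vertices. This is enough to prove the deterministic bound of [10] for group Steiner trees.

Each of our three logarithms has a visible source: joining the walks, the greedy induction, and repeating the search. The results of [7, 20] show that one logarithm can be saved. A ratio of $O(\log^{2-\epsilon}k)$ for fixed $\epsilon>0$ is impossible unless NP has quasi-polynomial Las Vegas algorithms [21]. It would be interesting to reach $O(\log^2k)$ by an equally short argument, and to know whether SEARCH also competes with the optimum of the linear program.
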